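# Graph Trees with Two Levels of Attention Identify Almost All Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Trees with Attention (GTA) are decision trees that split on walk counts and can restrict these counts to vertex sets produced by earlier splits. Bechler-Speicher, Globerson and Gilad-Bachrach showed that attention adds expressive power by exhibiting one pair of four-vertex graphs that cannot be separated without it. We show that the gain occurs on almost every graph and amounts to complete identification. For every large $n$, a single GTA tree sends almost every $n$-vertex graph to a leaf that only its isomorphic copies reach. The tree needs no informative vertex features, uses walks of length at most $6$, and nests attention-sets only twice. Its depth is $(1+o(1))\binom n2$, which is optimal including the leading constant. Two levels of nesting are also optimal for bounded walk length: one level requires walks of length $\Omega((n/\log n)^{1/3})$, and trees without attention require length $\Omega(n/\sqrt{\log n})$. The proof combines a lower bound on the spacing of the Perron eigenvector of a random graph with a test by which the tree certifies its own attention-sets.

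## 1 Introduction

Decision trees are widely used on tabular data, where each example is a short list of numbers. A graph has no such list, and its vertices come in no fixed order. Graph Trees with Attention (GTA) [1], later published as TREE-G [2], address this by thresholding aggregated walk counts. Each split also divides a set of vertices in two, and later splits may attend to either part.

The theoretical case for this mechanism is Lemma 3.2 of [1]: some pair of graphs is separated by GTA with attention and not without it. The witnesses have four vertices, one edge and two vertex features, and their underlying graphs are isomorphic. This leaves open how often attention helps, how much of the topology it reveals, and how much attention is needed.

The difficulty is that attention-sets are very constrained. A tree cannot name a vertex, and it cannot intersect or unite two of its sets. It can only divide a set $S$ according to the numbers of walks that begin and end in $S$, and these numbers change whenever $S$ does.

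In this work we show that two successive divisions suffice to recover almost every graph. The table gives the walk length needed for this task.

| Nesting of attention-sets | Walk length needed |
|---|---|
| 0 (no attention) | $\Omega(n/\sqrt{\log n})$ |
| 1 | $\Omega((n/\log n)^{1/3})$ |
| 2 | at least $2$ and at most $6$ |

Our contributions are as follows. (1) We construct one tree of walk length $6$, nesting $2$ and depth $\binom n2+O(n^2/\log n)$ that separates almost every $n$-vertex graph from all graphs not isomorphic to it (Theorem 3.6). (2) We show that its nesting and the leading term of its depth cannot be reduced (Theorem 3.7). (3) As a tool, we bound the spacing between the entries of the Perron eigenvector of a random graph (Lemma 3.3).

## 2 Related Work

**Trees for graph learning.** Attention-sets originate in the Set-Trees of Hirsch and Gilad-Bachrach [3] and were carried over to graphs in [1, 2]. Besides the lemma quoted above, [1] gives a pair of regular graphs that GTA separates and message-passing networks do not. Both results concern individual pairs.

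**Identifying random graphs.** Color refinement identifies almost all graphs [4], and message-passing networks can match color refinement [5]. That procedure counts neighbors in other color classes, which is not a GTA operation. The numbers of walks of all lengths below $n$ from all vertices also identify almost all graphs, by O'Rourke and Touri [6] and Liu and Siemons [7]. A recent preprint of Xiang [8] shows that almost all graphs are determined by their spectrum together with that of their complement. These spectra are functions of $\operatorname{tr}A^d$ and $\mathbf 1^TA^d\mathbf 1$ for $d\le n$, so that result yields identification without attention at walk length $n$. We do not use it. Our lower bound shows that its length is within a factor $O(\sqrt{\log n})$ of the best possible without attention.

**Short walks.** The closest work to ours is that of Verbitsky and Zhukovskii [9]. They show that the numbers of walks of lengths $1,2,3$ distinguish the vertices within a random graph; see [10] for closed walks. They also observe, by counting, that such short lists do not determine the graph. Our lower bounds extend that counting argument. Our proof of Lemma 3.3 follows their order of exposing edges and their use of Littlewood–Offord bounds. It requires in addition a comparison between scales, since we need gaps in a single nonlinear statistic.

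**Combinatorial search.** Erdős and Rényi [11] showed that $O(n/\log n)$ random subset sums determine a binary vector. Grebinski and Kucherov [12] used coin weighing to learn graphs from edge counts of freely chosen vertex sets. We use the same idea with the sets that attention can produce, and we convert numerical queries to binary splits with the code of Gilbert and Moore [13].

## 3 Identifying Graphs with Attention

Section 3.2 explains how attention produces intervals in a ranking of the vertices, and Section 3.3 uses these intervals to read the graph. Sections 3.4 and 3.5 state the main theorem and the lower bounds. Proofs not given here appear in the appendix.

### 3.1 Preliminaries

Graphs are finite, simple and undirected, with vertex set $V$ and adjacency matrix $A$. The only vertex feature is the constant $1$. A *random graph* is uniform among the graphs on $[n]=\{1,\dots,n\}$. We assume throughout that $n$ is large and write $L=\ln n$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the associated operator norm. Trees have *nodes* and graphs have *vertices*.

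We recall the graph-level model of [1]. A split node has a walk length $d\ge0$, a threshold $\theta$, an aggregation $\mathrm{AGG}\in\{\text{sum},\text{mean},\min,\max\}$, and an active attention-set $S$. The set $S$ is either $V$ or a set generated by an ancestor. The node tests
$$\mathrm{AGG}\big((A^d\odot \mathbf 1_S\mathbf 1_S^T)\mathbf 1\big)\le\theta$$
and generates the sets
$$\{v\in S:(A^d\mathbf 1_S)_v\le\theta\},\qquad \{v\in S:(A^d\mathbf 1_S)_v>\theta\}. \tag{1}$$
For sum aggregation, $\theta$ is replaced by $\theta/|S|$ in (1). The model also allows a diagonal mask, and [2] allows masks that restrict only the sources, only the targets, or closed walks to $S$. Our construction uses none of these extra masks. Our lower bounds allow all of them.

The set $V$ has *level* $0$, and the sets generated from a set of level $i$ have level $i+1$. The *nesting* of a tree is the largest level of an active set, so nesting $0$ means no attention. The *walk length* of a tree is the largest $d$ it uses. A tree *identifies* $G$ if every graph, of any order, that reaches the same leaf as $G$ is isomorphic to $G$.

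We describe our tree as an adaptive procedure with two kinds of operation. A *cut* generates the sets (1). A *reading* returns one of the integers
$$q_d(S)=\mathbf 1_S^TA^d\mathbf 1_S,\qquad m_d(S)=\max_{v\in S}(A^d\mathbf 1_S)_v,$$
both taken to be $0$ for $S=\emptyset$. These are the sum and max aggregates, and $q_0(S)=|S|$. The *transcript* of a graph is the sequence of returned values.

### 3.2 From Walk Counts to Intervals

Let $y=A^6\mathbf 1$ and suppose that its entries are distinct and positive. Number the vertices by rank, so that $0<y_1<\dots<y_n$. One cut of $V$ produces any prefix $P_j=\{1,\dots,j\}$ and the complementary suffix. If $A^6$ is close to a matrix of rank one, then $A^6\mathbf 1_S$ is nearly proportional to $y$, and a second cut should produce an interval. To identify a graph among all graphs, the tree must be able to verify that this happens.

Write $y(S)=\sum_{v\in S}y_v$ and $Y=y(V)$, and define
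$$\rho=\max_{j\in[n]}\Big(2m_6(P_j)-q_6(P_j)+q_6(P_{j-1})-\frac{y_j^2}{Y}\Big),$$
$$\varepsilon=\max_S\ \frac{Y}{y(S)}\sqrt{\rho\Big(q_6(S)-\frac{y(S)^2}{Y}\Big)},$$
where $S$ ranges over the nonempty prefixes and suffixes. For $1\le j<n$, call gap $j$ *wide* if $y_{j+1}-y_j>2\varepsilon$. Gaps $0$ and $n$ are wide by convention.

**Lemma 3.1.** *In every graph whose vector $y$ has distinct positive entries, $\varepsilon$ is a well-defined nonnegative number. Let $S$ be a nonempty prefix or suffix, and let gap $j$ be wide, where $1\le j<n$. Then the cut of $S$ with $d=6$ and $\theta=\frac{y(S)}{Y}\cdot\frac{y_j+y_{j+1}}2$ generates $S\cap P_j$ and $S\setminus P_j$.*

The proof subtracts a rank-one matrix from $A^6$, leaving a positive semidefinite remainder whose diagonal is at most $\rho$. It assumes no randomness.

### 3.3 Reading the Graph

Call the vertex of rank $w$ *accessible* if gaps $w-1$ and $w$ are both wide. Let $k=\lceil 8n/L\rceil$ and fix a set $K\subseteq[n]$ of $k$ ranks. The procedure $\mathcal P_K$ has four steps.

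1. Find the sorted entries of $y$. Reject unless they are distinct and positive.
2. Generate all prefixes and suffixes, read $q_6$ and $m_6$ on them, and compute $\varepsilon$. Let $W$ be the set of accessible vertices with rank in $K$.
3. Find the matrices $A_W$ and $(A^2)_W$ formed by the rows of $A$ and $A^2$ indexed by $W$.
4. Accept if $z\mapsto A_Wz$ is injective on $\{0,1\}^n$, and reject otherwise.

**Lemma 3.2.** *On every $n$-vertex graph, $\mathcal P_K$ can be carried out with $O(n^2/\log n)$ cuts and readings, all with $d\le6$ and all applied to sets of level at most $2$. If it accepts $G$, then every $n$-vertex graph with the same transcript is isomorphic to $G$.*

Step 3 uses inclusion–exclusion on intervals. The identity $(A^2)_W=A_WA$ then determines the rest of the graph.

### 3.4 Properties of the Construction

To show that $\mathcal P_K$ usually accepts, we compare $y$ with the Perron eigenvector. Let $B=A-\frac12\mathbf 1\mathbf 1^T$. Call $G$ *typical* if
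$$\|B\|\le C_0\sqrt n\qquad\text{and}\qquad\|B\mathbf 1\|_\infty\le\sqrt n\,L,$$
where $C_0$ is a sufficiently large absolute constant. For a typical graph, let $\lambda$ be the largest eigenvalue of $A$ and put $x=(I-B/\lambda)^{-1}\mathbf 1$. As shown in Appendix A.3, this is the Perron eigenvector, scaled so that its entries are close to $1$.

**Lemma 3.3.** *A random graph is typical with probability $1-n^{-\omega(1)}$. For any two distinct vertices $u,v$,*
$$\Pr\big[G\text{ typical},\ |x_u-x_v|\le Ln^{-7/4}\big]=O(L^2n^{-5/4}),$$
$$\Pr\big[G\text{ typical},\ |x_u-x_v|\le n^{-11/4}\big]=O(L^{10}n^{-9/4}).$$

The second estimate rules out ties in $y$, and the first shows that most vertices are accessible. A coin-weighing argument then handles Step 4.

**Lemma 3.4.** *There is a set $K$ for which $\mathcal P_K$ accepts a random graph with probability $1-O(n^{-1/4}L^{10})$.*

Ordinary binary search would turn each reading into $O(\log n)$ splits. A weighted search gives the sharp constant.

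**Lemma 3.5.** *Suppose a deterministic procedure makes at most $N$ cuts and readings on every $n$-vertex graph. Then it can be simulated by a GTA tree of depth at most $\binom n2+2N+2$, with no increase in walk length or in the levels of the active sets. Every graph that shares a leaf with an $n$-vertex graph $G$ has $n$ vertices and the same transcript as $G$.*

Applying Lemma 3.5 to the procedure of Lemmas 3.2 and 3.4 proves our main result.

**Theorem 3.6.** *For every sufficiently large $n$, there is a GTA tree $T_n$ of walk length $6$, nesting $2$ and depth at most $\binom n2+O(n^2/\log n)$ that identifies all but a fraction $O(n^{-1/4}\log^{10}n)$ of the graphs on $[n]$.*

**Universality.** For any isomorphism-invariant function, we can label the leaves of $T_n$ so that the tree computes it exactly on all identified graphs. Neither the splits nor the exceptional set depends on the function.

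**Vertex features.** Give an accepted graph $G$ arbitrary additional features, and let $H$ be a featured graph not isomorphic to it. If both reach the same leaf, then matching vertices by rank is an isomorphism of the underlying graphs. Some feature therefore has different sums over some prefix in $G$ and $H$, and one more split separates them.

**Limited attention.** The default setting in [1] lets a node use only $V$ and the sets generated by its parent. We can meet this restriction by regenerating the active set before each split, which at most triples the depth.

### 3.5 Lower Bounds

**Theorem 3.7.** *There is a constant $c>0$ with the following property. In each of the cases*

- *(a) $\ell=0$ and $D\le cn/\sqrt{\log n}$,*
- *(b) $\ell=1$ and $D\le c(n/\log n)^{1/3}$,*
- *(c) $\ell=2$ and $D=1$,*

*almost every graph $G$ on $[n]$ has a non-isomorphic graph $H$ on $[n]$ that reaches the same leaf as $G$ in every tree of nesting at most $\ell$ and walk length at most $D$.*

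*Moreover, every tree that identifies at least half of the graphs on $[n]$ has depth at least $\binom n2-O(n\log n)$.*

The proof counts the information available to all such trees together. Since $H$ does not depend on the tree, parts (a)–(c) also apply to ensembles of any size.

The exceptional set in Theorem 3.6 cannot in general be removed. In strongly regular graphs with the same parameters, $A^d\mathbf 1$ and the diagonal of $A^d$ are constant vectors that depend only on those parameters. Every attention-set is then $V$ or $\emptyset$, and no tree separates two such graphs.

## 4 Conclusion

With walks of bounded length, attention has a threshold. Trees that nest it at most once identify almost no graphs, while one tree that nests it twice identifies almost all graphs at asymptotically optimal depth. These are statements about expressive power. A tree that identifies almost all graphs necessarily has exponentially many leaves, and we make no claim about what greedy training finds. We leave open the least walk length between $2$ and $6$ that suffices at nesting $2$, and whether length $1$ suffices with deeper nesting.

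## References

[1] M. Bechler-Speicher, A. Globerson, and R. Gilad-Bachrach. Graph trees with attention. arXiv:2207.02760, 2022.

[2] M. Bechler-Speicher, A. Globerson, and R. Gilad-Bachrach. TREE-G: Decision trees contesting graph neural networks. In *AAAI*, 2024.

[3] R. Hirsch and R. Gilad-Bachrach. Trees with attention for set prediction tasks. In *ICML*, 2021.

[4] L. Babai, P. Erdős, and S. M. Selkow. Random graph isomorphism. *SIAM Journal on Computing*, 9, 1980.

[5] K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? In *ICLR*, 2019.

[6] S. O'Rourke and B. Touri. On a conjecture of Godsil concerning controllable random graphs. *SIAM Journal on Control and Optimization*, 54, 2016.

[7] F. Liu and J. Siemons. Unlocking the walk matrix of a graph. arXiv:1911.00062, 2019.

[8] Z. Xiang. Almost all graphs are determined by their generalized spectrum. arXiv:2610.11047, 2026.

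[9] O. Verbitsky and M. Zhukovskii. Canonization of a random graph by two matrix-vector multiplications. arXiv:2312.03686, 2023.

[10] F. Fuhlbrück, J. Köbler, O. Verbitsky, and M. Zhukovskii. Gathering information about a graph by counting walks from a single vertex. arXiv:2409.03690, 2024.

[11] P. Erdős and A. Rényi. On two problems of information theory. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 8, 1963.

[12] V. Grebinski and G. Kucherov. Optimal reconstruction of graphs under the additive model. *Algorithmica*, 28, 2000.

[13] E. N. Gilbert and E. F. Moore. Variable-length binary encodings. *Bell System Technical Journal*, 38, 1959.

[14] P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51, 1945.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Appendix

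### A.1 Proof of Lemma 3.1

Put $R=A^6-yy^T/Y$. For every vector $z$,
$$z^TRz=\min_{c\in\mathbb R}\,(z-c\mathbf 1)^TA^6(z-c\mathbf 1). \tag{2}$$
Since $A^6=(A^3)^2$ is positive semidefinite, so is $R$.

We have $q_6(P_j)-q_6(P_{j-1})=2(A^6\mathbf 1_{P_j})_j-(A^6)_{jj}$. The $j$th expression in the definition of $\rho$ therefore equals
$$R_{jj}+2\big(m_6(P_j)-(A^6\mathbf 1_{P_j})_j\big). \tag{3}$$
The second term is nonnegative, so $0\le R_{jj}\le\rho$ for all $j$. Also $q_6(S)-y(S)^2/Y=\mathbf 1_S^TR\mathbf 1_S\ge0$, so $\varepsilon$ is well defined.

The Cauchy–Schwarz inequality for $R$ gives $|(R\mathbf 1_S)_v|^2\le\rho\,\mathbf 1_S^TR\mathbf 1_S$. Hence, for every nonempty prefix or suffix $S$ and every vertex $v$,
$$\Big|\frac{Y}{y(S)}(A^6\mathbf 1_S)_v-y_v\Big|=\frac{Y}{y(S)}\,|(R\mathbf 1_S)_v|\le\varepsilon .$$
If gap $j$ is wide, then $\frac{Y}{y(S)}(A^6\mathbf 1_S)_v$ is below $(y_j+y_{j+1})/2$ for $v\le j$ and above it for $v>j$. ∎

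### A.2 Proof of Lemma 3.2

A cut of $V$ followed by a reading of $q_0$ returns $|\{v:y_v\le\theta\}|$. The entries of $y$ are integers in $[0,n^6]$, so binary search finds each order statistic with $O(\log n)$ operations. Step 1 thus takes $O(n\log n)$ operations, and Step 2 takes $O(n)$. Both use sets of level at most $1$.

Write $[a,b]$ for the set of vertices with ranks from $a$ to $b$, which is empty if $a>b$. For $a<b$ and $d\in\{1,2\}$,
$$2(A^d)_{ab}=q_d([a,b])-q_d([a+1,b])-q_d([a,b-1])+q_d([a+1,b-1]).$$
If $a$ is accessible, Lemma 3.1 produces these four intervals by cutting $P_b$ and $P_{b-1}$ at gaps $a-1$ and $a$. If $b$ is accessible, it produces them by cutting $[a,n]$ and $[a+1,n]$ at gaps $b-1$ and $b$. No cut is needed at gap $0$ or $n$.

Each off-diagonal entry of $A_W$ and $(A^2)_W$ therefore costs $O(1)$ operations on sets of level at most $2$. The diagonal entries are $A_{ww}=0$ and $(A^2)_{ww}=\sum_vA_{wv}$. Step 3 takes $O(nk)=O(n^2/\log n)$ operations, and Step 4 takes none.

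Suppose that the procedure accepts. For each $v$, column $v$ of $A$ is the unique $z\in\{0,1\}^n$ for which $A_Wz$ equals column $v$ of $(A^2)_W$. The transcript thus determines $A$, with vertices numbered by rank. This reasoning applies to every $n$-vertex graph with that transcript. ∎

### A.3 Proof of Lemma 3.3

Call a probability *negligible* if it is $n^{-\omega(1)}$. Besides the Hoeffding and Chernoff inequalities and the de Moivre–Laplace local limit theorem, we use two standard results.

- A symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by $1$ has norm $O(\sqrt n)$, except with probability $e^{-\Omega(n)}$ [15, Corollary 4.4.8].
- A family of subsets of an $m$-element set with no chain of more than $r$ members has at most $r\binom m{\lfloor m/2\rfloor}\le r2^m/\sqrt m$ members [14]. We call this the *chain bound*.

**Typical graphs.** Apply the first result to $B+I/2$, and Hoeffding's inequality to the degrees. This shows that $G$ fails to be typical with negligible probability.

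Let $G$ be typical. By Weyl's inequality, $\lambda=n/2+O(\sqrt n)$ and all other eigenvalues of $A$ have absolute value $O(\sqrt n)$. An eigenvector $\varphi$ for $\lambda$ satisfies $(\lambda I-B)\varphi=\frac12(\mathbf 1^T\varphi)\mathbf 1$, and $\lambda I-B$ is invertible. So $\varphi$ is a multiple of $x$, and $Ax=\lambda x$. From $\|x\|=O(\sqrt n)$ and
$$x-\mathbf 1=\frac{Bx}{\lambda}=\frac{B\mathbf 1}{\lambda}+\frac{B(x-\mathbf 1)}{\lambda} \tag{4}$$
we obtain
$$\|x-\mathbf 1\|=O(1),\qquad \|x-\mathbf 1\|_\infty=O(L/\sqrt n). \tag{5}$$

**Good graphs.** Fix $u\ne v$ and define
$$t=A(e_u-e_v)\in\{-1,0,1\}^n,\qquad b=Bt,\qquad \Phi=\frac{n^2}{4}\,t^Tx=\frac{n^2\lambda}{4}(x_u-x_v).$$
Let $V_+$ and $V_0$ consist of the vertices $w\notin\{u,v\}$ with $t_w=1$ and $t_w=0$, respectively. The *weight* of a pair $\{w,z\}\subseteq V_0$ is $b_w+b_z$. Call $G$ *good* if it is typical and the following conditions hold.

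1. $|V_+|,|V_0|\ge n/5$.
2. $|t^TB\mathbf 1|\le nL$, and $|b_w|\le\sqrt n\,L$ for all $w\notin\{u,v\}$.
3. $|(Bb)_w|\le nL^2$ for all $w\in V_0$.
4. For each $s\in\{n^{1/4},n^{1/2}\}$, at least $\lceil s^2\rceil$ pairs in $V_0$ have weight in $[s,2s]$.

Each condition fails with negligible probability. Condition 1 follows from Chernoff's inequality. For the others, expose all pairs meeting $\{u,v\}$, which fixes $t$.

For condition 2, the exposed and diagonal entries contribute $O(n)$ to $t^TB\mathbf 1$ and $O(1)$ to $b_w$. The remainders are sums of $O(n^2)$ and $O(n)$ independent, centered, bounded terms, so Hoeffding's inequality applies.

For condition 3, fix $w\in V_0$ and write $(Bb)_w=\sum_zB_{wz}b_z$. The terms with $z\in\{u,v,w\}$ contribute $O(n)$. Since $t_w=0$, the other coefficients $b_z$ do not depend on the unexposed pairs at $w$. Condition on these coefficients. When all have absolute value at most $\sqrt n\,L$, Hoeffding's inequality bounds the absolute value of the remaining sum by $nL^2/2$, except with probability $e^{-\Omega(L^2)}$.

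For condition 4, assume condition 1. For $w\in V_0$, the terms of $b_w$ at $u$ and $v$ cancel, because $t_u=-t_v$ and $B_{wu}=B_{wv}$. The variables $b_w$, $w\in V_0$, are therefore independent, and each is a sum of between $n/5$ and $n$ independent uniform terms $\pm\frac12$. By the local limit theorem, each lies in $[s/2,s]$ with probability $\Omega(s/\sqrt n)$. By Chernoff's inequality, $\Omega(s\sqrt n)$ of them do so, except with negligible probability. These vertices form $\Omega(s^2n)$ pairs of the required weight.

**The effect of changing edges.** In a good graph, (4), (5) and condition 2 give
$$t^T(x-\mathbf 1)=O(L). \tag{6}$$
Let $h=(I-B/\lambda)^{-1}t$. Then $\|h\|=O(\sqrt n)$ and
$$h=t+\frac{Bh}{\lambda}=t+\frac b\lambda+\frac{B^2h}{\lambda^2}=t+\frac b\lambda+\frac{Bb}{\lambda^2}+\frac{B^3h}{\lambda^3}.$$
The last terms of these three expressions have norms $O(1)$, $O(n^{-1/2})$ and $O(n^{-1})$. Hence $\|h-t\|=O(1)$, and
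$$h_w=t_w+O(L/\sqrt n)\ \ (w\notin\{u,v\}),\qquad h_w=b_w/\lambda+O(L^2/n)\ \ (w\in V_0). \tag{7}$$

Let $G$ and $G'$ be good graphs that differ in $m$ pairs, none meeting $\{u,v\}$. They have the same vector $t$. Use primes for the other quantities of $G'$, and put $E=A'-A$. By (5),
$$\lambda'-\lambda=\frac{x^TEx'}{x^Tx'}=O(m/n).$$
Since $B'x'=\lambda'(x'-\mathbf 1)$, we have the exact identity
$$(I-B/\lambda)(x'-x)=\frac{Ex'}{\lambda}-\frac{\lambda'-\lambda}{\lambda}(x'-\mathbf 1).$$
Multiply on the left by $\frac{n^2}4h^T$. By (5), (6) and $\|h-t\|=O(1)$, we have $h^T(x'-\mathbf 1)=O(L)$. It follows that
$$\Phi'-\Phi=\frac{n^2}{4\lambda}\sum_{\{w,z\}}E_{wz}\,(h_wx'_z+h_zx'_w)+O(mL).$$

We substitute (5) and (7) in two cases. If $G'$ is obtained by adding $m$ edges between $V_+$ and $V_0$, then
$$\Phi'-\Phi=(1+o(1))\,mn/2. \tag{8}$$
If all $m$ changed pairs lie inside $V_0$, then $n^2/(4\lambda^2)=1+O(n^{-1/2})$ and $|b_w|\le\sqrt n\,L$ give
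$$\Phi'-\Phi=\sum_{\{w,z\}}E_{wz}(b_w+b_z)+O(mL^2). \tag{9}$$
Both estimates are uniform in $m$. They require only $G$ and $G'$ to be good, and involve no intermediate graphs.

**Coarse scales.** Let $p(\tau)=\Pr[G\text{ good},\ |\Phi|\le\tau]$. We claim that
$$p(\tau)=O(\tau Ln^{-5/2})\qquad\text{for }n\le\tau\le n^2. \tag{10}$$
On this event $|t^Tx|\le4$, so $|t^T\mathbf 1|=O(L)$ by (6). The variable $t^T\mathbf 1$ is a shift of $\mathrm{Bin}(2n-4,\frac12)$, so the latter bound holds with probability $O(L/\sqrt n)$. It depends only on the pairs meeting $\{u,v\}$.

Fix those pairs so that condition 1 holds. Then fix all other pairs except those between $V_+$ and $V_0$, of which there are at least $n^2/25$. By (8), a chain of good completions with $|\Phi|\le\tau$, ordered by inclusion of edge sets, has $O(\tau/n)$ members. By the chain bound, such completions form a fraction $O(\tau/n^2)$ of all completions. This proves (10).

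**Fine scales.** We claim that for $s\in\{n^{1/4},n^{1/2}\}$,
$$p(sL^3)\le O(L^3/s)\,p(s^2L^3)+n^{-\omega(1)}. \tag{11}$$

Let $m=\lceil s^2\rceil$. Changing pairs inside $V_0$ affects neither $t$ nor any weight. For a graph with at least $m$ pairs of weight in $[s,2s]$, select the first $m$ in lexicographic order. Its *cube* consists of the $2^m$ graphs obtained by varying the selected pairs. Distinct cubes are disjoint, and every good graph lies in a cube.

Call a member of a cube *central* if
$$\Big|\sum_{\{w,z\}\text{ selected}}(A_{wz}-\tfrac12)(b_w+b_z)\Big|\le s^2L.$$
By Hoeffding's inequality, a negligible fraction of each cube is not central. By Markov's inequality, the cubes in which fewer than half of the members are both good and central have negligible total probability. Discard these cubes.

Call a remaining cube *marked* if it contains a good central graph with $|\Phi|\le sL^3$. By (9), the values of $\Phi$ at two good central members of a cube differ by $O(s^2L^2)$. So at least half of the members of a marked cube are good and satisfy $|\Phi|\le s^2L^3$. The marked cubes therefore have total probability at most $2p(s^2L^3)$.

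If one good member of a cube strictly contains another, then (9) shows that its value of $\Phi$ is larger by at least $s/2$. A chain of good members with $|\Phi|\le sL^3$ thus has $O(L^3)$ elements. By the chain bound, such members form a fraction $O(L^3/s)$ of the cube. Every graph counted by $p(sL^3)$ is non-central, lies in a discarded cube, or lies in a marked cube. This proves (11).

**Combining the scales.** By (10), $p(nL^3)=O(L^4n^{-3/2})$. Applying (11) with $s=n^{1/2}$ and then with $s=n^{1/4}$ gives
$$p(n^{1/2}L^3)=O(L^7n^{-2}),\qquad p(n^{1/4}L^3)=O(L^{10}n^{-9/4}).$$
Also $p(Ln^{5/4})=O(L^2n^{-5/4})$ by (10). We have $|\Phi|\le n^3|x_u-x_v|$, and $G$ fails to be good with negligible probability. Both estimates of the lemma follow. ∎

### A.4 Proof of Lemma 3.4

Let $\mathcal E$ be the event that $G$ is typical and $|x_u-x_v|>n^{-11/4}$ for all $u\ne v$. By Lemma 3.3 and a union bound, $\Pr[\mathcal E]=1-O(n^{-1/4}L^{10})$.

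**Step 1 succeeds on $\mathcal E$.** Write $\mathbf 1=\gamma x+z$ with $z\perp x$. By (5), $\gamma=1+o(1)$ and $\|z\|\le\|\mathbf 1-x\|=O(1)$. The norm of $A^6$ on $x^\perp$ is $O(n^3)$. Therefore
$$y_v=\gamma\lambda^6x_v+O(n^3),\qquad \gamma\lambda^6=\Theta(n^6). \tag{12}$$
All entries of $y$ are thus $\Theta(n^6)$, and any two differ by $\Omega(n^{13/4})-O(n^3)>0$.

**Most vertices are accessible.** Assume $\mathcal E$. For an arbitrary vector $z$, take $c=x^Tz/x^T\mathbf 1$ in (2). Then $z-c\mathbf 1$ is orthogonal to $x$ and has norm $O(\|z\|)$. It follows that $\|R\|=O(n^3)$.

For ranks $v\le j$ we have $y_v\le y_j$, so
$$(A^6\mathbf 1_{P_j})_v-(A^6\mathbf 1_{P_j})_j\le(R\mathbf 1_{P_j})_v-(R\mathbf 1_{P_j})_j\le2\|R\|\sqrt n .$$
By (3), $\rho=O(n^{7/2})$. For nonempty $S$ we have $Y/y(S)=O(n/|S|)$ and $\mathbf 1_S^TR\mathbf 1_S=O(n^3|S|)$. Hence $\varepsilon=O(n^{17/4})$.

By (12), the two vertices on either side of a gap that is not wide satisfy $|x_u-x_v|=O(n^{-7/4})$. Let $X$ be the number of inaccessible vertices on $\mathcal E$, and let $X=0$ outside $\mathcal E$. The first estimate of Lemma 3.3 gives $\mathbb E X=O(n^{3/4}L^2)$.

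Now choose $K$ uniformly among the $k$-subsets of $[n]$, independently of $G$. Let $U$ be the set of vertices with rank in $K$, breaking any ties by vertex label. Given $G$, the set $U$ is a uniform $k$-subset of $V$, so $U$ is independent of $G$. By Markov's inequality,
$$\Pr\big[\mathcal E,\ |U\setminus W|>k/4\big]\le4\,\mathbb E X/n=O(n^{-1/4}L^2). \tag{13}$$

**The rows in $U$ separate binary vectors, even after deletions.** We show that, except with negligible probability, every nonzero $z\in\{-1,0,1\}^n$ satisfies
$$|\{w\in U:(Az)_w\ne0\}|>k/4. \tag{14}$$
By independence we may fix $U$. Fix a vector $z$ with support of size $s$, and a subset $Z$ of its support of size $\min(s,\lceil\sqrt n\rceil)$. Expose all pairs except those between $Z$ and $U\setminus Z$. The entries $(Az)_w$ with $w\in U\setminus Z$ are then independent shifts of $\mathrm{Bin}(|Z|,\frac12)$ variables. Each vanishes with probability at most $\min(\frac12,|Z|^{-1/2})$. If (14) fails, then at least $3k/4-|Z|\ge2k/3$ of them vanish.

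For $s\le\sqrt n$, this has probability at most $e^{-k/18}$ by Hoeffding's inequality, and there are at most $(2n+1)^{\sqrt n}$ such vectors. For $s>\sqrt n$, it has probability at most $2^kn^{-k/6}\le2^ke^{-4n/3}$, and there are at most $3^n$ such vectors. Since $k=\lceil8n/L\rceil$ and $\ln3<4/3$, both union bounds are negligible.

Suppose that $\mathcal E$ holds, that $|U\setminus W|\le k/4$, and that (14) holds for all nonzero $z\in\{-1,0,1\}^n$. Then $A_Wz\ne0$ for all such $z$, and the procedure accepts. By (13), the rejection probability averaged over $K$ is $O(n^{-1/4}L^{10})$. Some fixed $K$ attains this bound. ∎

### A.5 Proof of Lemma 3.5

The first two splits test whether $q_0(V)=n$ and send graphs of other orders to separate leaves. From then on, let $\mathcal C$ be the set of graphs on $[n]$ that are consistent with the transcript so far.

A cut is implemented by one node with max aggregation. Both of its subtrees continue the procedure in the same way.

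For a reading, let $a_1<\dots<a_r$ be its values on $\mathcal C$, with relative frequencies $p_1,\dots,p_r$. Following [13], assign to $a_i$ the point $c_i=p_1+\dots+p_{i-1}+p_i/2$. Locate the point of the input by bisecting $[0,1]$ until only one of these points remains. Since $c_i$ increases with $a_i$, each bisection is a threshold test on the reading, which is one split. All other points are farther than $p_i/2$ from $c_i$, so at most $\log_2(1/p_i)+2$ splits are used.

The outcome $a_i$ multiplies $|\mathcal C|$ by $p_i$. Initially $|\mathcal C|=2^{\binom n2}$, and $\mathcal C$ never becomes empty. The terms $\log_2(1/p_i)$ along any path therefore sum to at most $\binom n2$, which gives the depth bound. By construction, the leaf determines the transcript. ∎

### A.6 Proof of Theorem 3.7

We may assume $D\ge1$. For a set $S$, the allowed masks and the lengths $d\le D$ give $O(D)$ vectors with integer entries in $[0,n^D]$.

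The *$0$-profile* of $S$ records $|S|$ and the sum, minimum and maximum of each of these vectors, both over $V$ and over $S$. The *$(i+1)$-profile* of $S$ records its $0$-profile and, for each vector:

- the list consisting of $-1$ and the distinct values of the vector on $S$;
- for each number in that list, the $i$-profiles of the two sets generated with that number as threshold.

Suppose that $V$ has the same $\ell$-profile in two graphs on $[n]$. Run both through a tree of nesting at most $\ell$ and walk length at most $D$. Every real threshold generates the same sets as one of the listed thresholds. By induction along the path, each set of level $i\le\ell$ has the same $(\ell-i)$-profile in both graphs, and every test has the same outcome. The two graphs therefore reach the same leaf.

A $0$-profile can be encoded in $O(D^2\log n)$ bits. A $1$-profile contains $O(nD)$ thresholds and $0$-profiles, so it takes $O(nD^3\log n)$ bits. For sufficiently small $c$, the $\ell$-profile of $V$ thus takes at most $n^2/4$ bits in cases (a) and (b).

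In case (c), restrict to typical graphs, which excludes a negligible fraction. For $S=V$ and $D=1$, each vector is constant or is the degree vector, and so takes $O(\sqrt n\,L)$ values. The $2$-profile of $V$ then takes $O(\sqrt n\,L\cdot nL)\le n^2/4$ bits.

In each case there are at most $2^{n^2/4}$ profiles. At most $n!\,2^{n^2/4}=o\big(2^{\binom n2}\big)$ of the graphs considered can therefore share their profile only with isomorphic graphs. This proves (a)–(c).

Finally, a tree of depth $h$ has at most $2^h$ leaves, and each leaf receives at most $n!$ identified graphs on $[n]$. Identifying half of these graphs requires $2^hn!\ge2^{\binom n2-1}$, that is, $h\ge\binom n2-\log_2n!-1$. ∎
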